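# The Exact Value of History Data in Nonstationary Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner facing an abruptly changing bandit can reuse what it saw in earlier phases. We determine what this is worth, including the leading constant, in environments where the optimal arm is never overtaken while its own mean stays fixed. With $B$ phases in $N$ rounds, a misleading mean vector that occurs in $m$ phases has to be excluded after a change with $\log(N\max\{1,m\}/B^2)$ units of evidence. This rule and the cost of detection define a linear program. We give a policy that attains its value knowing only $N$ and the number of arms, and we prove a matching local minimax lower bound. Neither result assumes that phases recur. When they do recur, from an unknown finite library, the policy matches the minimax regret of a learner that is given the library as soon as $B\ge\sqrt N$. The exponent $1/2$ is sharp.

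**Keywords:** Multi-Armed Bandit · Non-stationary MAB · Recurring Concepts · Asymptotic Optimality

## 1 Introduction

In the Multi-Armed Bandit (MAB) problem, a learner repeatedly chooses one of $K$ arms and observes only the reward of that arm. In pricing and advertising the expected rewards jump from time to time, often back to values they have taken before. The usual remedy is to detect each change and start learning again.

Re et al. [17] observed that a restart wastes two kinds of data: the samples collected between a change and its detection, and those from earlier phases with the same means. Their BR-MAB algorithm reuses both and lowers the regret in experiments. Their analysis shows that the first kind of reuse preserves the known regret order, but it does not quantify a gain from either kind.

We ask how much regret history can save. It turns out that its main use is to tell the learner which mistakes are worth guarding against. Suppose that a misleading mean vector occupies $m$ of the $B$ phases and that a mistake lasts about $N/B$ rounds. An error probability of $B^2/(Nm)$ then costs only $O(1)$ per change. A vector that has never appeared can be treated as if $m=1$, provided that the learner notices when it starts to recur. We prove that this accounting is exact. Our contributions are:

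- a linear program that prices each change according to how often its alternatives occur (Section 3);
- the History-Weighted MAB (HW-MAB) policy, which attains this price without knowing the number of changes, their times or sizes, or the means (Theorem 1);
- a matching lower bound for all uniformly good policies (Theorem 2 and Corollary 3);
- a sharp threshold, $B=\sqrt N$, above which an unknown library of recurring phases is learned at no first-order cost (Theorem 4);
- closed forms for the per-arm recurrence of [17], and for recurring phases that differ on all arms, a case of the simultaneous changes left open there (Section 5).

## 2 Related Works

Passive policies [8] and active policies [2, 4, 15] have regret $\tilde O(\sqrt{BN})$. Logarithmic regret is impossible if an arm can overtake an unchanged optimal arm [8]. It becomes possible when all arms change together: Mukherjee and Maillard [16] give gap-dependent logarithmic bounds, and Komiyama et al. [10] also dispense with forced exploration. These policies relearn every phase, and their bounds do not identify the optimal constant.

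Reuse across phases has been studied with known task boundaries and finitely many models [3], with a small set of optimal arms [1], and with clustered linear models [14]. Gafni et al. [7] obtain near-minimax rates for tracking a single recurring mean, where there is no exploration. To our knowledge, no earlier work determines the leading regret constant of a bandit learner that must discover both the break-points and the recurring structure.

Several of our tools are classical. Exploration costs in stationary problems with a known structure are given by Lai and Robbins [12] and by the program of Graves and Lai [9]. The detection constraint comes from Lorden [13], and its proof adapts the change-of-measure argument of Lai [11]. The scheme of a pilot estimate, a planned test and a fallback follows [6, 18]. Reusing the samples that triggered an alarm is the idea of [17]. Favouring hypotheses that were useful in the past is in the spirit of Bousquet and Warmuth [5].

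## 3 Problem Formulation

The number of arms $K\ge2$ is fixed, and rewards are independent Bernoulli variables. We write $\Lambda=\log N$, $\mathrm{kl}$ for the Bernoulli divergence, and $\|\cdot\|$ for the maximum norm.

A *concept* is a vector $\theta\in(0,1)^K$ with a unique largest coordinate. Its optimal arm is $a(\theta)$, its optimal mean is $\theta^*$, and its gaps are $\Delta_i(\theta)=\theta^*-\theta_i$. An environment $\nu$ consists of $B$ phases $F_\phi=[t_\phi,t_{\phi+1})$, with $t_1=1$ and $t_{B+1}=N+1$. The means in $F_\phi$ form a concept $\theta^\phi\ne\theta^{\phi-1}$. A policy $\mathfrak U$ that pulls arm $i(t)$ at round $t$ has regret

$$R_N(\mathfrak U,\nu)=\mathbb E\sum_\phi\sum_{t\in F_\phi}\Delta_{i(t)}(\theta^\phi).$$

We call $\nu$ *$\delta$-regular* if it satisfies the next two assumptions. The learner does not know $\delta$.

**Assumption 1.** All means lie in $[\delta,1-\delta]$ and all nonzero gaps are at least $\delta$. Each change $\theta\to\theta'$, with $a=a(\theta)$, is either *visible*, meaning $|\theta'_a-\theta_a|\ge\delta$, or *harmless*, meaning $a(\theta')=a$ and $\theta'_a=\theta_a$.

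**Assumption 2.** Every phase lasts at least $\Lambda^3$ rounds.

**Definition 1.** A policy is *uniformly good* if, for every $\delta>0$, the supremum of $R_N(\mathfrak U,\nu)/B$ over $\delta$-regular environments is at most $N^{o(1)}$.

We measure history by visits. Phase $\phi$ counts as $v_\phi=\lceil B|F_\phi|/N\rceil$ visits, so that $\sum_\phi v_\phi\le2B$. For a radius $\rho\ge0$, let

$$m_\rho(\lambda)=\sum_{\phi:\,\|\theta^\phi-\lambda\|\le\rho}v_\phi,\qquad h=\log\frac NB,\qquad g(m)=\log\frac{N\max\{1,m\}}{B^2}.$$

Consider a visible change $\theta\to\theta'$, with $a=a(\theta)$ and $a'=a(\theta')$.

- A *rival* is a concept $\lambda$ with $\lambda_{a'}=\theta'_{a'}$ and $a(\lambda)\ne a'$. Pulling $a'$ never exposes it.
- A *phantom* is a rival with $a(\lambda)=a$ and $\lambda_a=\theta_a$. It explains the change as a false alarm, which has about $N/B$ opportunities per phase to occur.

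**Definition 2.** The *price* of the change is the minimum of $\sum_{i\ne a'}\Delta_i(\theta')x_i$ over $x\ge0$, subject to

$$x_a\,\mathrm{kl}(\theta'_a,\theta_a)\ge h\quad\text{if }a\ne a',\tag{D}$$

$$\sum_{i\ne a'}x_i\,\mathrm{kl}(\theta'_i,\lambda_i)\ge g(m_\rho(\lambda))\quad\text{for every rival }\lambda,\tag{R}$$

$$\sum_{i\ne a'}x_i\,\mathrm{kl}(\theta'_i,\lambda_i)\ge g(m_\rho(\lambda))+h\quad\text{for every phantom }\lambda.\tag{P}$$

The first phase is priced with $\theta'=\theta^1$ and (R) alone. Harmless changes have price zero. The *complexity* $\mathcal C_\rho(\nu)$ is the sum of all prices.

Moving a single coordinate of $\theta'$ shows that (R) and (P) imply

$$x_i\,\mathrm{kl}(\theta'_i,\theta'^*)\ge g(1)\quad\text{for all }i\ne a',\tag{R0}$$

$$x_a\,\mathrm{kl}(\theta'_a,\theta_a)\ge g(1)+h\quad\text{if }a\ne a'\text{ and }\theta^*>\theta'^*.\tag{P0}$$

Conversely, (R0) and (P0) imply (R) and (P) for every $\lambda$ with $m_\rho(\lambda)=0$.

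By Pinsker's inequality, every constraint has a coefficient of at least $2\delta^2$. This gives *stability*: if $x\ge0$ violates each constraint by at most $z$, then adding $z/(2\delta^2)$ to every coordinate makes it feasible. In particular, prices and optimal solutions are $O(\Lambda)$.

## 4 The HW-MAB Algorithm

Set

$$n=\lceil\Lambda^{1/2}\rceil,\quad J=\lceil\Lambda^{1/2}\log\Lambda\rceil,\quad H=\lceil\Lambda^2\rceil,\quad\varepsilon=\Lambda^{-1/8},\quad\xi=\Lambda^{9/10}.$$

A *short batch* is $n$ consecutive pulls of one arm, and a *long batch* is $H$ such pulls. The policy works in steps and stores three things:

- a *state* $(a,r)$, made of an arm and a reference mean;
- a counter $b$, equal to one plus the number of alarms in earlier steps;
- an *archive* of vectors, initially empty.

Its thresholds are

$$\hat h=\log(N/b)+\xi,\qquad\hat g(w)=\log(Nw/b^2)+\xi.$$

**Algorithm 1** (one step of HW-MAB; the first step starts at line 4)

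1. With probability $b/(N\Lambda^2)$, take a census (Section 4.1) and end the step.
2. Pull short batches of $a$, which form the *run*. If a batch mean $y$ satisfies $|y-r|\le4\varepsilon$, end the step. Otherwise, raise an *alarm* and go to line 3 as soon as the sum of $n\,\mathrm{kl}(y,r)$ over the run reaches $\hat h$. End the step if $J$ batches give no alarm.
3. With probability $\Lambda^{-2}$, take a census and end the step.
4. Pull one short batch of each arm. Let $\hat\theta$ be the vector of their means, and let $\hat a$ maximize $\hat\theta_i$.
5. Compute $x$ as in Section 4.2. If that program is infeasible or has an infinite coefficient, take a census and end the step.
6. Pull short batches until each $i\ne\hat a$ has at least $x_i$ pulls in this step, *including those of the run*. Then pull a long batch of $\hat a$.
7. Check that every batch of this step, except the first of the run, has a mean within $2\varepsilon$ of the corresponding coordinate of $\hat\theta$. If so, set $(a,r)=(\hat a,\hat\theta_{\hat a})$. Otherwise take a census.

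### 4.1 Census Procedure

A census makes three sweeps, each consisting of one long batch of every arm, and obtains mean vectors $u^1,u^2,u^3$. It selects $u=u^2$ if $\|u^1-u^2\|\le2\varepsilon$, and $u=u^3$ otherwise. It appends $u$ to the archive and sets the state to a best arm of $u$ and its value. The three sweeps prevent a break-point from contaminating the archive.

### 4.2 History-Weighted Test

For an archive entry $u$, let $w(u)$ be the number of entries within $7\varepsilon$ of it. Line 5 minimizes $\sum_{i\ne\hat a}(\hat\theta_{\hat a}-\hat\theta_i)x_i$ over $0\le x_i\le nJ$, subject to:

- **(d)** $x_a\mathrm{kl}(\hat\theta_a,r)\ge\hat h$, if $a\ne\hat a$;
- **(r0)** $x_i\mathrm{kl}(\hat\theta_i,\hat\theta_{\hat a})\ge\hat g(1)$, for all $i\ne\hat a$;
- **(p0)** $x_a\mathrm{kl}(\hat\theta_a,r)\ge\hat g(1)+\hat h$, if $a\ne\hat a$ and $r>\hat\theta_{\hat a}+7\varepsilon$;
- **(r)** $\sum_{i\ne\hat a}x_i\mathrm{kl}(\hat\theta_i,u_i)\ge\hat g(w(u))$, for entries with $a(u)\ne\hat a$ and $|u_{\hat a}-\hat\theta_{\hat a}|\le7\varepsilon$;
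- **(p)** the same sum is at least $\hat g(w(u))+\hat h$, if in addition $a(u)=a$ and $|u_a-r|\le7\varepsilon$.

The first step uses only (r0).

### 4.3 Regret Analysis for HW-MAB

**Theorem 1.** *For every $\delta$-regular environment $\nu$ with $B$ phases,*

$$R_N(\text{HW-MAB},\nu)\le\mathcal C_{21\varepsilon}(\nu)+O(B\log^{9/10}N),$$

*where the implied constant depends only on $K$ and $\delta$. In particular, HW-MAB is uniformly good.*

*Proof.* See Appendix A.1.

Suppose that all concepts come from a fixed finite library. For large $N$, a rival with $m_{21\varepsilon}\ge1$ is within $21\varepsilon$ of exactly one library concept. That concept is itself a rival, and it is a phantom if the original one is. Stability then gives

$$\mathcal C_{21\varepsilon}(\nu)=\mathcal C_0(\nu)+O(\varepsilon B\Lambda).\tag{1}$$

### 4.4 Regret Analysis for Generic Policies

A policy could have the break-points of one particular environment built into it. A lower bound must therefore range over a neighbourhood of that environment.

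**Definition 3.** An environment $\nu'$ is a *$\rho$-perturbation* of $\nu$ if it arises by moving break-points and inserting at most $B/\sqrt\Lambda$ phases, whose concepts are within $\rho$ of concepts of $\nu$. Its visit counts must also satisfy $m'_{\rho'}(\lambda)\le\Lambda^2m_{\rho'+\rho}(\lambda)$ for all $\lambda$ and all $\rho'\ge0$.

Let $B_\eta$ be the number of changes of $\nu$ with $0<\theta^*-\theta'^*<\eta$. For a fixed finite library, $B_\eta=0$ when $\eta$ is small.

**Theorem 2.** *There is a constant $A=A(K,\delta)$ with the following property. Let $\mathfrak U$ be uniformly good, $0<\eta\le\delta/4$ and $0\le\rho\le\delta/4$. For all large $N$, every $\delta$-regular $\nu$ with $B\le N/(8\Lambda^3)$ has an $\eta$-regular $\rho$-perturbation $\nu'$ such that*

$$R_N(\mathfrak U,\nu')\ge\mathcal C_\rho(\nu)-A(\eta B+B_\eta)\log N.$$

*Proof.* See Appendix A.2.

**Corollary 3.** *Let $\nu_N$ be environments as in Theorem 2, with $\lim_{\eta\downarrow0}\limsup_N B_\eta/B=0$. Put*

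$$c(\rho)=\limsup_N\frac{\mathcal C_\rho(\nu_N)}{B\log N},\qquad c_{\mathfrak U}(\rho)=\sup_{\eta>0}\ \limsup_N\ \sup_{\nu'}\frac{R_N(\mathfrak U,\nu')}{B\log N},$$

*where $\nu'$ ranges over the $\eta$-regular $\rho$-perturbations of $\nu_N$. If $c$ is right-continuous at $\rho\in[0,\delta/4]$, then the minimum of $c_{\mathfrak U}(\rho)$ over uniformly good policies equals $c(\rho)$, and HW-MAB attains it. This covers all but countably many such $\rho$, and it covers $\rho=0$ for a finite library.*

*Proof.* Theorem 2 gives $c_{\mathfrak U}(\rho)\ge c(\rho)$. For a change shared by $\nu'$ and $\nu_N$, the thresholds of $\nu'$ at radius $21\varepsilon$ exceed those of $\nu_N$ at radius $\rho+21\varepsilon$ by at most $2\log\Lambda$. The other $O(B/\sqrt\Lambda)$ changes cost $O(\Lambda)$ each. Theorem 1 thus bounds the regret of HW-MAB on $\nu'$ by $\mathcal C_{\rho+21\varepsilon}(\nu_N)+o(B\Lambda)$. The last claim follows from the monotonicity of $c$ and the argument for (1). ∎

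Now fix a finite library $\Theta$. Take $\delta$ smaller than every positive difference among $0$, $1$ and the coordinates of its concepts. Let $\mathcal E_N$ be the set of $\delta$-regular environments with concepts in $\Theta$ and at most $\bar B$ phases. Let

$$V_N=\inf_{\mathfrak U}\sup_{\nu\in\mathcal E_N}R_N(\mathfrak U,\nu),$$

where the infimum is over all policies, including those that know $\Theta$ and $\bar B$.

**Theorem 4.** *If $\sqrt N\le\bar B\le N/(8\Lambda^3)$, then for every finite library*

$$\sup_{\nu\in\mathcal E_N}R_N(\text{HW-MAB},\nu)\le V_N+o(\bar B\log N).$$

*If $\bar B=N^{\beta+o(1)}$ with $\beta<1/2$, there is a library with $V_N=0$ for which every uniformly good policy has worst-case regret $\Omega(\bar B\log N)$ on $\mathcal E_N$.*

*Proof.* See Appendix A.3.

## 5 Examples

### 5.1 Toy Example

One arm has mean $p$, the others have mean $q<p$, and the good arm moves at every change. Take $B=N^{\beta+o(1)}$ equal phases, with $0<\beta<1$. No rival is ever visited and there are no phantoms, so only (D) and (R0) matter. The table gives the regret per change in units of $\frac{p-q}{\mathrm{kl}(q,p)}\log N$.

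| Learner | Regret per change |
|---|---|
| Is told the break-points and restarts a consistent stationary policy [12] | at least $(K-1)(1-\beta)$ |
| HW-MAB (optimal) | $(1-\beta)+(K-2)(1-2\beta)^+$ |

For $K\ge3$, history is therefore worth more than knowledge of the break-points. The gain reaches a factor of $K-1$ at $\beta=1/2$.

### 5.2 Changes Affecting All the Arms

Suppose that any two concepts of a finite library differ on every arm. Again no rival is visited, and the program is solved by

$$x_i=\max\left\{\frac{g(1)^+}{\mathrm{kl}(\theta'_i,\theta'^*)},\ \mathbf 1\{i=a\}\,\frac{h+g(1)^+\,\mathbf 1\{\theta^*>\theta'^*\}}{\mathrm{kl}(\theta'_a,\theta_a)}\right\}.$$

The two terms combine as a maximum because the run counts towards the test. For $B\ge\sqrt N$, only the detection delay remains.

The same formula holds with no recurrence at all, provided that every optimal mean exceeds every suboptimal mean, across all phases, by a fixed margin.

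### 5.3 Recurrent Phases on Single Arms

As in [17], let the arms recur separately, each within its own finite set of levels, and let $B=N^{\beta+o(1)}$. Write $\ell_i$ for the lowest level of arm $i$ above $\theta'^*$. Up to $o(\Lambda)$, a feasible solution is

$$\frac{x_i}{\Lambda}=\max\left\{\frac{(1-2\beta)^+}{\mathrm{kl}(\theta'_i,\theta'^*)},\ \frac{1-\beta}{\mathrm{kl}(\theta'_i,\ell_i)},\ \mathbf 1\{i=a\}\frac{(1-\beta)(1+\mathbf 1\{\theta^*>\theta'^*\})}{\mathrm{kl}(\theta'_a,\theta_a)}\right\},$$

where the middle term is omitted if $\ell_i$ does not exist. Feasibility holds because every visited rival has $\lambda_i\ge\ell_i$ for some $i$.

This solution is optimal if every concept formed from the levels has $N^{\beta-o(1)}$ visits. Each term is then forced by (D) or by rivals that differ from $\theta'$ in one coordinate.

## 6 Conclusion and Future Works

The evidence needed against an alternative is governed by how often that alternative occurs, and one policy learns these frequencies at no first-order cost.

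The results are asymptotic for fixed $K$. The parameters of HW-MAB were chosen for the proof, and a practical finite-time version remains to be designed. Optimality refers to the regular class, which includes harmless changes, so a policy designed only for simultaneous changes might face weaker constraints. Environments in which an unchanged optimal arm is overtaken are not covered.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We may take $N$ large in terms of $K$ and $\delta$. A quantity is *negligible* if it is $O(\Lambda^{-k})$ for every $k$. A step lasts at most $W=4KH$ rounds, so it meets at most two phases. Probabilities concerning a step are conditional on the history at its start.

**Accuracy.** A batch is *clean* if its arm has a constant mean $\mu$ during it. A clean batch is *accurate* if its average $y$ satisfies $|y-\mu|\le\varepsilon$. By Hoeffding's inequality, a clean batch is inaccurate with probability at most $2e^{-2\Lambda^{1/4}}$ if it is short, and at most $2e^{-2\Lambda^{7/4}}$ if it is long.

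We stop the process at the first inaccurate clean long batch. This has probability $o(1/N)$ and so contributes $o(1)$ regret. All counts below refer to the stopped process.

The state *fits* $\theta$ if $a=a(\theta)$ and $|r-\theta_a|\le3\varepsilon$. In a census, one of the first two sweeps lies within a single phase. If those two sweeps disagree, they contain the break-point, and the third sweep lies within a single phase. Hence the selected vector is within $3\varepsilon$ of the concept of a phase that the census meets. We call that phase the *source* of the entry, and the new state fits its concept. Similarly, a step inside $F_\phi$ that passes the check in line 7 leaves $|r-\theta^\phi_a|\le3\varepsilon$.

**Large deviations.** Let $Z$ be the sum of $n\,\mathrm{kl}(y,\mu)$ over the clean short batches of a step. Each of the $n+1$ values of $y$ has probability at most $e^{-n\mathrm{kl}(y,\mu)}$, so $\mathbb E e^{n\mathrm{kl}(y,\mu)}\le n+1$ given the past. A step has at most $K(J+1)$ short batches, and therefore

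$$\mathbb P(Z\ge z)\le(n+1)^{K(J+1)}e^{-z}=e^{-z+o(\xi)}.\tag{2}$$

On $[0,1]\times[\delta/2,1-\delta/2]$, the function $\mathrm{kl}$ is bounded, and moving its arguments by $O(\varepsilon)$ changes it by $O(\varepsilon\log(1/\varepsilon))$. The short batches of a step contain $O(\Lambda\log\Lambda)$ pulls. Such moves, or the omission of $O(1)$ batches, thus change the sums below by $o(\xi)$. We use this without further comment.

**Lemma 5.** *Let $b_\infty$ be one plus the total number of alarms. Then $\mathbb E b_\infty\le6B$, and the expected number of entries with source $\phi$ is at most $16v_\phi$.*

*Proof.* Call an alarm *false* if arm $a$ has a constant mean during the run and this mean is within $3\varepsilon$ of $r$. A false alarm implies $Z\ge\hat h-o(\xi)$, so by (2)

$$\mathbb P(\text{false alarm})\le e^{-\xi/2}\,b/N.\tag{3}$$

Among the steps inside a phase, every alarm after the first is false. At most one step crosses each break-point. Hence $\mathbb E b_\infty\le1+2B+e^{-\xi/2}\mathbb E b_\infty$, which gives the first claim.

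At most four entries with source $\phi$ come from the initial step, the two crossing steps and the first alarm inside $F_\phi$. Every other such entry needs a line-1 census or a false alarm in a step inside $F_\phi$, which has probability at most $2b/N$. The expected total is at most $4+12B|F_\phi|/N\le16v_\phi$. ∎

Partition $[0,1]^K$ into $L=O(\varepsilon^{-K})$ cells of diameter at most $\varepsilon$. For a concept $\lambda$, let $w_\lambda$ be the current number of entries whose source concept lies in the cell of $\lambda$, or $1$ if there are none.

Let $D$ be the largest ratio, over visited cells, of the final number of entries with source in the cell to the visits of the cell. Lemma 5 gives $\mathbb E D\le16L$.

**Classification of steps.** A step is *faulty* if it passes the check in line 7 and the new state fits no concept in force during the step. The first step is *normal*. After a faulty normal step, the following steps, up to and including the next one with a census, form an *outage*. All steps outside outages are normal.

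A normal step starting in $F_\phi$ is *stale* if the change at $t_\phi$ is visible and the state still fits $\theta^{\phi-1}$. In the run of a stale step inside $F_\phi$, accurate batches have $|y-r|\ge\delta/2$, so they produce an alarm within $O(\Lambda)<nJ$ pulls. Such a step therefore ends at line 2 with probability at most $e^{-\Lambda^{1/4}}$. We also stop the process if $\lceil\xi\rceil$ consecutive stale steps end at line 2. This again has probability $o(1/N)$.

By induction, every normal step after the first either has a state that fits the concept at its start, or is stale. Indeed, the stale steps of $F_\phi$ are consecutive, the first starts before $t_\phi+W$, and they all finish within $o(\Lambda^3)$ rounds of $t_\phi$. The last of them either leaves a state that fits $\theta^\phi$ or starts an outage. An outage ends with a state that fits the source of its census.

The *approach steps* of a visible change $\phi$ are the normal steps starting in $[t_\phi-W,t_\phi)$, together with the stale steps of $F_\phi$. There are at most $\Lambda^3$ of them, and their states fit $\theta^{\phi-1}$. The initial step is the only approach step of phase 1.

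The remaining normal steps are *quiet*. In a quiet step, arm $a$ is optimal throughout and any alarm is false.

**Lemma 6.** *Let $\lambda=\theta^\phi$.*

*(a) An approach step of $\phi$ is faulty with probability at most $e^{-\xi/2}\big(b/N+b^2/(Nw_\lambda)\big)$.*

*(b) A quiet step starting in $[t_\phi,t_{\phi+1}-W)$ is faulty with probability at most $e^{-\xi/2}b^3/(N^2w_\lambda)$.*

*Proof.* Consider a faulty step whose lines 4–7 lie in $F_\phi$. Its long batch gives $|\hat\theta_{\hat a}-\lambda_{\hat a}|\le3\varepsilon$, so $\hat a\ne a(\lambda)$. We claim that

$$I:=\sum_{i\ne\hat a}x_i\,\mathrm{kl}(\hat\theta_i,\lambda_i)\ge\hat g(w_\lambda)-o(\xi).\tag{4}$$

Suppose that some entry $u$ has its source in the cell of $\lambda$. Then $\|u-\lambda\|\le4\varepsilon$, $a(u)=a(\lambda)$ and $w(u)\ge w_\lambda$, so (r) applies and gives (4). Otherwise $w_\lambda=1$. For $j=a(\lambda)$ we then have $\lambda_j>\hat\theta_{\hat a}\ge\hat\theta_j$, so (r0) gives (4).

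In case (b), the state fits $\lambda$. Hence $a=a(\lambda)$ and $r>\hat\theta_{\hat a}+7\varepsilon$, and $|u_a-r|\le7\varepsilon$ if $u$ exists. Constraint (p) or (p0) thus adds $\hat h$ to the right side of (4). All batches are clean, so passing the check gives $Z\ge I-o(\xi)$. Now apply (2).

In case (a), if the run ends before $t_\phi$, the alarm is false and (3) applies. Otherwise lines 4–7 lie in $F_\phi$. Let $\theta=\theta^{\phi-1}$, and let $d$ be the number of pulls in the run. The alarm and the check imply

$$d\,\mathrm{kl}(\hat\theta_a,\theta_a)\ge\hat h-o(\xi).$$

All batches of the run but at most one are clean, with mean $\theta_a$ or $\lambda_a$. The run therefore contributes at least

$$d\min\{\mathrm{kl}(\hat\theta_a,\theta_a),\ \mathrm{kl}(\hat\theta_a,\lambda_a)\}-o(\xi)$$

to $Z$. If the minimum is the first term, then $Z\ge\hat h-o(\xi)$. If it is the second, then $Z\ge I-o(\xi)$. The latter bound also holds for the initial step, which has no run. Equations (2) and (4) finish the proof. ∎

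**A typical change.** Suppose that $\phi$ has an approach step. Let $\mathcal T_\phi$ be the event that all clean short batches in its approach steps are accurate. Given the history at the first approach step, $\mathcal T_\phi$ fails with negligible probability.

Let $\phi\ge2$. On $\mathcal T_\phi$, a line-2 batch that precedes $t_\phi$ ends its step. A batch that crosses $t_\phi$ either ends its step or opens a run, and a run continuing in $F_\phi$ leads to an alarm. So, unless the process stops, the last approach step starts before $t_\phi+W$. It either takes a line-1 census with source $\phi$ or raises an alarm in $F_\phi$, and no earlier approach step raises an alarm.

Let $S_\phi$ be the event that $\phi$ has an approach step and that, by round $t_\phi+2W$, an entry with source $\phi$ is added or the process stops. The coin of line 3 is independent of the past. Hence, given the history at the first approach step,

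$$\mathbb P(S_\phi)\ge\Lambda^{-2}/2.\tag{5}$$

**Lemma 7.** *The expected total length of the outages is $o(B)$.*

*Proof.* The counter never decreases, so by line 1 an outage following a step with counter $b$ has expected length at most $WN\Lambda^2/b$. We use Lemma 6, and (3) for the quiet steps that it does not cover. The expected total length is at most $e^{-\xi/2}W\Lambda^2$ times

$$2B\Lambda^3+\mathbb E\sum_{\text{steps in (a)}}\frac b{w_\lambda}+\mathbb E\sum_{\text{steps in (b)}}\frac{b^2}{Nw_\lambda}.\tag{6}$$

By the probability in line 1, the last term equals $\Lambda^2\,\mathbb E\sum b/w_\lambda$, where the sum is over the steps in (b) that take a line-1 census. The $j$-th such step in a given cell has $w_\lambda\ge\max\{1,j-1\}$. The term is thus at most $\Lambda^2L(2+\Lambda)\mathbb E b_\infty$.

For the middle term, let $b_\phi$ and $w_\phi$ be the values of $b$ and $w_{\theta^\phi}$ at the first approach step of $\phi$. Phase 1 contributes $1$, and any other phase contributes at most $\Lambda^3(b_\phi+\Lambda^3)/w_\phi\le2\Lambda^6b_\phi/w_\phi$. The $j$-th phase of a given cell for which $S_\phi$ occurs has $w_\phi\ge\max\{1,j-1\}$. By (5),

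$$\mathbb E\sum_{\phi\ge2}\frac{b_\phi}{w_\phi}\le2\Lambda^2\,\mathbb E\sum_{\phi\ge2}\mathbf 1_{S_\phi}\frac{b_\phi}{w_\phi}\le2\Lambda^2L(2+\Lambda)\,\mathbb E b_\infty.$$

Thus (6) is at most $B\Lambda^{O(1)}$, while its prefactor is negligible. ∎

**Regret of the normal steps.** Lines 1 and 3 take at most $2\Lambda^{-2}\mathbb E b_\infty$ censuses in expectation, at a total cost of $O(B)$. By (3), steps with false alarms cost $o(B)$. Approach steps off $\mathcal T_\phi$ also cost $o(B)$ in total.

What remains is, for each $\phi$ and on $\mathcal T_\phi$, one crossing batch and the last approach step. If that step ends at line 3, its run costs $O(\Lambda)$, but this has probability at most $\Lambda^{-2}$. So suppose that it reaches line 4, and write $\theta'=\theta^\phi$. Then $\|\hat\theta-\theta'\|\le\varepsilon$ and $\hat a=a'$.

Let $x^*$ solve the program of Definition 2 with $\rho=21\varepsilon$. We claim that $x^*$ violates each of (d), (r0), (p0), (r) and (p) by at most

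$$z=3\xi+3\log^+(B/b)+\log^+D.$$

For (d), (r0) and (p0), this follows from (D), (R0) and (P0). Note that $r>\hat\theta_{\hat a}+7\varepsilon$ implies $\theta^*>\theta'^*$.

For an entry $u$ in (r), replace its coordinate $a'$ by $\theta'^*$. For (p), also replace its coordinate $a$ by $\theta_a$. The result $\lambda$ is within $10\varepsilon$ of $u$ and has the same optimal arm, so it is a rival or a phantom, respectively. The entries counted by $w(u)$ have sources whose cells lie within $21\varepsilon$ of $\lambda$. Hence $w(u)\le D\,m_{21\varepsilon}(\lambda)$, and (R) or (P) proves the claim.

Each of these constraints has a coefficient of at least $\delta^2$, and $z=O(\Lambda)$. Adding $z/\delta^2$ to every coordinate of $x^*$ therefore gives a feasible point below the cap $nJ$. So the solution $x$ of line 5 costs at most the price of the change plus $O(z)$.

If $a\ne a'$, the run has length at most $\hat h/\mathrm{kl}(\hat\theta_a,r)+o(\xi)$, which is at most $x_a+o(\xi)$ by (d). Each suboptimal arm $i$ is thus pulled at most $x_i+o(\xi)$ times in the whole step. The check in line 7 passes on $\mathcal T_\phi$. The step therefore costs at most the price plus $O(z)$.

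Different alarms have different counters, and $\sum_{b\ge1}\log^+(B/b)\le B$. Moreover, $\mathbb E\log^+D\le\log(1+16L)$. The terms $z$ thus sum to $O(B\xi)$ in expectation, which proves the theorem. ∎

### A.2 Proof of Theorem 2

Let $G\ge1$, with $G=N^{o(1)}$, bound the regret per phase of $\mathfrak U$ on $\eta$-regular environments. Put $s=\lfloor N/(4B)\rfloor\ge\Lambda^3$.

If $s<G\Lambda^2$, then $h=o(\Lambda)$ and $\mathcal C_\rho(\nu)=o(B\Lambda)$, so $\nu'=\nu$ suffices. Otherwise put $s'=\lfloor s/(G\Lambda^2)\rfloor$, and note that $e^h/s'=O(G\Lambda^2)$.

**Finitely many alternatives.** Call $\phi$ *active* if $\phi=1$, or if the change $\theta=\theta^{\phi-1}\to\theta'=\theta^\phi$ is visible and is not counted in $B_\eta$. For each active $\phi$, list the following rivals:

1. for each $i\ne a'$, the vector $\theta'$ with coordinate $i$ set to $\theta'^*+\eta$;
2. if (P0) is present, the vector $\theta'$ with coordinate $a$ set to $\theta_a$;
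3. for each cell of a fixed finite partition of diameter $\eta$, a rival maximizing $m_\rho$ and a phantom maximizing $m_\rho$, among those in the cell with $m_\rho\ge1$.

For $\phi\ge2$, delete every listed non-phantom with $|\lambda_a-\theta_a|<\eta$. For such a rival $a\ne a'$, and (D) implies (R) up to $O(\eta\Lambda)$ when $x=O(\Lambda)$, because $g(m_\rho(\lambda))\le h+\log2$.

Each list has at most $L_0=L_0(K,\eta)$ members. They lie in $[\delta/2,1-\delta/2]^K$ and have gaps of at least $\eta$. Items 1 and 2 account for (R0) and (P0), and item 3 accounts for all visited rivals. Lipschitz continuity of $\mathrm{kl}$ and stability give:

(★) If $x\ge0$ is $O(\Lambda)$ and satisfies (D) and the constraints of the listed rivals up to $3\eta\Lambda$, then its cost is at least the price minus $O(\eta\Lambda)$. The implied constant depends only on $K$ and $\delta$.

**A random environment.** Let $T_\phi=\lfloor(\phi-1)N/B\rfloor$, and call $(T_\phi,T_{\phi+1}]$ *slot* $\phi$. Independently in each slot $\phi\ge2$, draw $\sigma$ uniformly from $\{T_\phi+1,\dots,T_\phi+s\}$ and $\tau-\sigma$ uniformly from $\{1,\dots,s'\}$. In slot 1, put $\tau=1$.

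By default, the concept becomes $\theta'$ at round $\tau$. In the *variant* $\lambda$, it becomes $\lambda$ at round $\sigma$ if $\lambda$ is a phantom, and at round $\tau$ otherwise. It then becomes $\theta'$ after round $T_\phi+3s$. Independently, each active slot uses each listed variant with probability $m_\rho(\lambda)/(B\Lambda)\le2/\Lambda$.

Every choice of variants gives an $\eta$-regular environment with at most $2B$ phases. Indeed, all phases last at least $s$ rounds, and the change into $\lambda$ is visible, harmless or absent. The change out of $\lambda$ is visible, because $\lambda_j>\theta'^*\ge\theta'_j+\delta$ for $j=a(\lambda)$.

The environment is a $\rho$-perturbation with probability $1-o(1)$. Markov's inequality bounds the number of insertions. For the visit counts, attribute an insertion of $\lambda$ to a phase $\psi$ of $\nu$ within distance $\rho$, chosen with probability $v_\psi/m_\rho(\lambda)$. The number attributed to $\psi$ is a sum of independent indicators with mean at most $L_0v_\psi/\Lambda$. By Chernoff's bound, it exceeds $\Lambda v_\psi$ with probability $o(1/N)$. Each phase of the new environment meets at most two slots and so has at most 8 visits. This gives the required bound on $m'$.

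Let $P_\phi$ be the law with slot $\phi$ forced to the default, and let $Q_{\phi,\lambda}$ be the law with it forced to variant $\lambda$. Let $R_\phi$ and $R_{\phi,\lambda}$ be the expected regrets within that slot. The regret under the random environment is at most $2BG$, and so is each $R_{\phi,\lambda}$. Therefore

$$\sum_\phi R_\phi\le4BG,\qquad\sum_{\phi,\lambda}\max\{1,m_\rho(\lambda)\}\,R_{\phi,\lambda}\le2B^2G(\Lambda+L_0).\tag{7}$$

**Little exploration precedes a change.** For active $\phi\ge2$, let $U_\phi$ be the event that only arm $a$ is pulled in $[\sigma,\tau)$. Let $P^\infty_\phi$ be the law under which $\theta$ persists through the slot, and let $p_t=P_\phi^\infty(i(t)\ne a)$.

For $T_\phi<t\le T_\phi+s-s/\Lambda$, we have $\mathbb P(\tau>t)\ge1/\Lambda$ and $\mathbb P(\sigma\le t<\tau)\le s'/s$. Summing over these $t$ gives $R_\phi\ge(\delta/\Lambda)\sum_tp_t$, and hence

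$$P_\phi(U_\phi^c)\le O(1/\Lambda)+\frac{s'\Lambda}{s\delta}R_\phi.$$

By (7), these probabilities sum to $o(B)$.

**Change of measure.** Let $X_i$ count the pulls of arm $i$ in $[\tau,T_\phi+3s]$. Choose $A_0=A_0(K,\delta)$ so that every price is at most $\delta A_0\Lambda$. Let $M$ be the event $\sum_{i\ne a'}X_i\le A_0\Lambda$. Off $M$, a default slot already pays its price. On $M$, arm $a'$ is pulled at least $s/2$ times, which costs at least $\eta s/2$ under any variant.

Fix a comparison vector, either a listed $\lambda$ or $\theta$. By Kolmogorov's inequality, the following holds with $P_\phi$-probability $1-o(1)$: for every arm and all $k=O(\Lambda)$, the log-likelihood ratio of its first $k$ rewards from round $\tau$ on is within $\eta\Lambda/K$ of its mean. We discard the exceptional events, whose probabilities sum to $o(B)$.

*Non-phantom rivals.* Write $g=g(m_\rho(\lambda))$. Let $E$ be the event that $M$ holds and the log-likelihood ratio of $\theta'$ against $\lambda$ on $[\tau,T_\phi+3s]$ is at most $g-\eta\Lambda$. Arm $a'$ contributes nothing to this ratio. So on $M$, a violation of (R) by $X$ of more than $2\eta\Lambda$ implies $E$. We have

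$$P_\phi(E)\le e^gN^{-\eta}Q_{\phi,\lambda}(E)\le\frac{2e^gN^{-\eta}}{\eta s}R_{\phi,\lambda}.\tag{8}$$

Since $e^g/s=O(\max\{1,m_\rho(\lambda)\}/B)$, equation (7) shows that the right sides of (8), over all listed rivals, sum to at most $BN^{-\eta+o(1)}$.

*Phantoms.* Condition on $\sigma$. For each value of $\tau$, let $E_\tau$ be the event that $U_\phi$ and $M$ hold and the same ratio is at most $g+h-\eta\Lambda$. On $U_\phi$, the rounds $[\sigma,\tau)$ carry no information, because $\lambda_a=\theta_a$.

Under $Q_{\phi,\lambda}$, the law of the history does not depend on $\tau$. On $E_\tau$, the first pull of $a'$ from round $\sigma$ on lies in $[\tau,\tau+A_0\Lambda]$. A history therefore belongs to at most $A_0\Lambda+1$ of the events $E_\tau$, and

$$\frac1{s'}\sum_\tau P_\phi(E_\tau\mid\sigma,\tau)\le e^{g+h}N^{-\eta}\,\frac{A_0\Lambda+1}{s'}\,Q_{\phi,\lambda}\Big(\bigcup_\tau E_\tau\Bigm|\sigma\Big).$$

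On this union, the regret under the variant is at least $\eta s/2$. Averaging over $\sigma$ gives the bound (8) multiplied by $O(G\Lambda^3)$, so the total is again $o(B)$. On $M\cap U_\phi$, a violation of (P) by more than $2\eta\Lambda$ implies $E_\tau$.

*Detection.* Let $a\ne a'$ and $k=\lfloor(h-2\eta\Lambda)/\mathrm{kl}(\theta'_a,\theta_a)\rfloor$. We may assume $k\ge1$. Let $E_\tau$ now be the event that the first pull of an arm other than $a$ from round $\sigma$ on occurs at some $t\in[\tau,\tau+k)$, and that the log-likelihood ratio of $\theta'$ against $\theta$ on $[\tau,t)$ is at most $h-\eta\Lambda$.

A history belongs to at most $k$ of these events. Comparison with $P_\phi^\infty$ bounds their average probability by $e^hN^{-\eta}k/s'=o(1)$. On $U_\phi$, the inequality $X_a<k$ implies $E_\tau$.

**Conclusion.** Let $Y$ count the active slots that use a variant, or in which $M$ holds and $X$ fails the hypothesis of (★). We have shown that $\mathbb E Y=o(B)$. By (★), the sum of the gaps of the pulled arms is at least

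$$\mathcal C_\rho(\nu)-O(\eta B+B_\eta+Y)\Lambda.$$

Conditioning on the environment being a $\rho$-perturbation preserves $\mathbb E Y=o(B)$. Some such environment therefore satisfies the theorem. ∎

### A.3 Proof of Theorem 4

Let $\nu\in\mathcal E_N$ have $B$ phases. If $B\le\bar B/\sqrt\Lambda$, Theorem 1 gives regret $o(\bar B\Lambda)$. Otherwise $g(1)\le\log\Lambda$. Up to $\log\Lambda$, constraint (R0) is then vacuous and (P0) follows from (D).

Take a policy whose worst-case regret on $\mathcal E_N$ is at most $V_N+1$, which is $O(\bar B\Lambda)$ by Theorem 1. Apply Appendix A.2 to it with $\rho=0$, using only item 3 of the lists and only the first $B-\lceil B/\sqrt\Lambda\rceil$ slots. All concepts then belong to $\Theta$, and $B_\eta=0$.

By Chernoff's bound, there are at most $B/\sqrt\Lambda$ insertions with probability $1-o(1/N)$. In that case these slots coincide with the beginning of a member of $\mathcal E_N$. Their expected regret under the random environment is thus at most $V_N+2\le2BG$, with $G=\Lambda^2$.

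Every listed rival now has $m_0\ge1$, so this bound alone yields (7), which was the only use of uniform goodness. Consequently

$$V_N+2\ge\mathcal C_0(\nu)-O(\eta B\Lambda)$$

for every small $\eta$ and all large $N$, uniformly in $\nu$. Theorem 1 and (1) give the first claim.

For the second claim, take two concepts with the same optimal arm and different optimal means. Then $V_N=0$. Alternate them over $\lceil\bar B/2\rceil$ nearly equal phases. By (R0), each price is at least a constant times $(1-2\beta-o(1))\Lambda$. Theorem 2, with $\rho=0$ and small $\eta$, gives a member of $\mathcal E_N$ with regret $\Omega(\bar B\Lambda)$. ∎
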